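\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wT}{\widetilde{T}}

\begin{document}

\title{Weighted $\ell_1$-Minimization under Arbitrary Prior Information:\\ A Short Proof of Stable Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted $\ell_1$-minimization reconstructs a nearly sparse signal from few noisy measurements while favoring the entries that are believed to be large. Needell, Saab and Woolf proved that it is stable and robust under a restricted isometry condition, for any number of distinct weights. In this note, we give a short, self-contained proof of their theorem. The weights are handled by one application of the Cauchy--Schwarz inequality, and the matrix by one variance computation, following Maurey's empirical method. The error vector is never sorted or cut into blocks. The same argument gives smaller constants, weakens the condition on the matrix, and removes the hypothesis on the number of wrongly estimated indices.
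\end{abstract}

\begin{center}
{\bf Index Terms}\\[1mm]
Compressed sensing, weighted $\ell_1$-minimization, restricted isometry property, empirical method
\end{center}

\section{Introduction}

In compressed sensing, a signal $x\in\R^n$ is observed through
\begin{equation}\label{model}
y=Ax+z,\qquad \|z\|_2\le\epsilon,
\end{equation}
where $A$ is a known $m\times n$ matrix and $m$ is typically much smaller than $n$. One hopes to recover $x$ when it is close to an $s$-sparse vector, meaning a vector with at most $s$ nonzero entries. Cand\`es, Romberg and Tao \cite{CRT} showed that minimizing the $\ell_1$-norm among all vectors consistent with the data succeeds if $A$ has a suitable restricted isometry property.

Often some indices are known in advance to be more likely than others to carry large entries. Such knowledge can be recorded in a weight vector $v\in[0,1]^n$ that is small on the likely indices. One then solves
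\begin{equation}\label{WL1}
\min_{\tilde x}\ \sum_{k=1}^n v_k|\tilde x_k|\quad\mbox{subject to}\quad\|A\tilde x-y\|_2\le\epsilon .
\end{equation}
The main theorem of Needell, Saab and Woolf \cite{NSW} bounds the error of \eqref{WL1} when $v$ takes $N$ prescribed values on $N$ support estimates. Their proof follows all $N$ sets through a long sequence of rearrangements, and then decomposes the sorted error into blocks. Our purpose is to show that both steps can be avoided at no cost in the conclusion.

\subsection{Prior Work}

Friedlander, Mansour, Saab and Y{\i}lmaz \cite{FMSY} adapted the block decomposition of \cite{CRT} to a single support estimate with a single weight. Mansour and Y{\i}lmaz \cite{MY} allowed several estimates, and \cite{NSW} improved their recovery condition. Later work extends \cite{NSW} to block sparse signals \cite{CG} and to $\ell_p$-minimization \cite{GCGL}. The paper \cite{CG} also obtains a recovery condition of a different form. Its proof re-derives the $N$-set cone constraint of \cite{NSW} and combines it with a version of the polytope decomposition of Cai and Zhang \cite{CZ}.

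The work closest to our treatment of the weights is that of Mansour and Saab \cite{MS}, on a single weight and noise-free Gaussian measurements. The quantity called $d$ below appears, for that case, in the Gaussian width estimate of \cite[Theorem 13]{MS}. They also note that it is smallest when the weight equals one minus the accuracy of the estimate.

Our treatment of the matrix is Maurey's empirical method \cite{Pisier}. Oliveira \cite[Lemma 5.1]{Oliveira} and Lecu\'e and Mendelson \cite[Lemma 2.7]{LM} used it to transfer a lower bound from sparse vectors to all vectors. The latter deduced that such a lower bound, together with a bound on the columns, suffices for exact unweighted recovery. Lemma \ref{lem:sample} below is their argument with the coordinates on the support held fixed. Sparsifying only the tail is also an existing device; see Rudelson and Zhou \cite{RZ} and \cite{CZ}. Finally, deducing recovery from one inequality between the $\ell_2$- and $\ell_1$-norms of the error is the width approach of Kashin and Temlyakov \cite{KT} and Cahill and Mixon \cite{CM}.

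\subsection{Contribution}

We show that these tools combine into a proof of \cite[Theorem 2]{NSW}, with its exact hypothesis and explicit constants, that takes about a page and relies on none of the results above. To our knowledge, this proof has not appeared before.

The simplification has one source. The block argument controls the error $h$ first on its leading coordinates, so every term of the cone constraint must be compared with those coordinates, and the rest of $h$ needs a separate estimate. Sampling controls all of $\|h\|_2$ at once, with the same coefficients. The cone constraint can then be bounded by Cauchy--Schwarz over all $n$ coordinates, and the sets on which $v$ is constant play no part. What comes out is Theorem \ref{thm:main}, which is both stronger and shorter to state than the original result.

\subsection{Organization}

Section \ref{sec:existing} states the theorem of \cite{NSW}. Section \ref{sec:main} states the stronger version and proves both; the complete argument is in Section \ref{sec:proof}. Section \ref{sec:discussion} contains closing comments.

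\section{Existing Results for Weighted $\ell_1$-Minimization with $N$ Distinct Weights}\label{sec:existing}

For $S\subset\{1,\dots,n\}$, we write $\one_S$ for the indicator vector of $S$, and $u_S$ for the vector that agrees with $u$ on $S$ and vanishes elsewhere. The standard basis vectors are $e_1,\dots,e_n$. The model \eqref{model} is assumed throughout.

\begin{definition}
The restricted isometry constant $\delta_s$ of $A$ is the least $\delta\ge0$ for which every $s$-sparse $u$ satisfies
\[
(1-\delta)\|u\|_2^2\le\|Au\|_2^2\le(1+\delta)\|u\|_2^2 .
\]
\end{definition}

\begin{thm}[Needell, Saab and Woolf {\cite[Theorem 2]{NSW}}]\label{thm:NSW}
Let $T_0$ be the support of a best $s$-sparse approximation $x_s$ of $x\in\R^n$. Take disjoint sets $\wT_1,\dots,\wT_N\subset\{1,\dots,n\}$ with union $\wT$, and write $|\wT_i|=\rho_is$ and $|\wT_i\cap T_0|=\alpha_i\rho_is$. Given $1\ge w_1\ge\dots\ge w_N\ge0$, let $v$ equal $w_i$ on $\wT_i$ and $1$ on $\wT^c$. With $w_0=1$, put
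\begin{equation}\label{KN}
K_N=w_N+\sum_{j=1}^{N}(w_{j-1}-w_j)\sqrt{1+\sum_{i=j}^N(\rho_i-2\alpha_i\rho_i)} .
\end{equation}
Assume that some $a\in\frac1s\mathbb{Z}$ with $a>1$ and $a\ge\sum_{i=1}^N\rho_i(1-\alpha_i)$ satisfies
\begin{equation}\label{RIPcond}
\delta_{as}+\frac{a}{K_N^2}\,\delta_{(a+1)s}<\frac{a}{K_N^2}-1 .
\end{equation}
Then every minimizer $\hat x$ of \eqref{WL1} satisfies
\begin{equation}\label{NSWbound}
\|\hat x-x\|_2\le C_0'\,\epsilon+C_1'\,s^{-1/2}R,
\end{equation}
where $C_0'$ and $C_1'$ are given in \eqref{constants} and
\[
R=\|x-x_s\|_1\sum_{i=1}^Nw_i+\Big(1-\sum_{i=1}^Nw_i\Big)\|x_{\wT^c\cap T_0^c}\|_1-\sum_{i=1}^N\sum_{j\ne i}w_j\|x_{\wT_i\cap T_0^c}\|_1 ,
\]
with $j$ ranging over $1,\dots,N$.
\end{thm}

\begin{remark}\label{rem:constants}
Set $\Delta=\sqrt{1-\delta_{(a+1)s}}-\frac{K_N}{\sqrt a}\sqrt{1+\delta_{as}}$. The constants obtained in \cite{NSW} are
\begin{equation}\label{constants}
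C_0'=\frac{2\,(1+K_N/\sqrt a)}{\Delta},\qquad
C_1'=\frac{2\big(\sqrt{1-\delta_{(a+1)s}}+\sqrt{1+\delta_{as}}\big)}{\sqrt a\,\Delta}.
\end{equation}
After clearing denominators, \eqref{RIPcond} reads $K_N^2(1+\delta_{as})<a(1-\delta_{(a+1)s})$, which is also how we interpret it when $K_N=0$. It therefore says exactly that $\delta_{(a+1)s}<1$ and $\Delta>0$.
\end{remark}

\section{Weighted $\ell_1$-Minimization with an Arbitrary Weight Vector}\label{sec:main}

We state our version of the recovery guarantee in Section \ref{sec:statement}. Section \ref{sec:proof} proves it and deduces Theorem \ref{thm:NSW}.

\subsection{Recovery in Terms of the Distance to the Ideal Weights}\label{sec:statement}

If the set $T$ of large entries were known, the natural weight vector would be $\one_{T^c}$. The condition below involves the weights only through their Euclidean distance from this vector.

\begin{thm}\label{thm:main}
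Let $r,s\ge1$ be integers, and let $\lambda,\mu>0$ be such that
\begin{equation}\label{hyp}
\|Au\|_2\ge\lambda\|u\|_2\ \mbox{ for all $(s+r)$-sparse $u$},\qquad \|Ae_k\|_2\le\mu\ \mbox{ for all $k$}.
\end{equation}
For $x\in\R^n$, $v\in[0,1]^n$ and a set $T$ of at most $s$ indices, put
\[
d=\|v-\one_{T^c}\|_2,\qquad D=\sum_{k\notin T}v_k|x_k| .
\]
If $\mu d<\lambda\sqrt r$, then every minimizer $\hat x$ of \eqref{WL1} satisfies
\begin{equation}\label{mainbound}
\|\hat x-x\|_2\le\frac{2\epsilon+2\mu D/\sqrt r}{\lambda-\mu d/\sqrt r}.
\end{equation}
\end{thm}

\begin{remark}
In the setting of Theorem \ref{thm:NSW}, we will see that $D=R$ and $d\le K_N\sqrt s$. The upper isometry bound is needed only for single columns, and the requirements $a>1$ and $a\ge\sum_i\rho_i(1-\alpha_i)$ can be replaced by $a>0$. In \cite{NSW}, the second requirement serves to compare the wrongly estimated indices with the first block of the error. There are no blocks here.
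\end{remark}

The next proposition evaluates $d$. It extends the single weight computation of \cite{MS}, and is not needed for the proof of either theorem.

\begin{prop}
With the sets and weights of Theorem \ref{thm:NSW}, if $T=T_0$ and $|T_0|=s$, then
\[
\frac{d^2}{s}=1-\sum_{i=1}^N\rho_i\alpha_i^2+\sum_{i=1}^N\rho_i\,(w_i-1+\alpha_i)^2 .
\]
This holds for any ordering of the weights, so $d$ is minimized by $w_i=1-\alpha_i$.
\end{prop}

\begin{proof}
The indices outside $\wT$ contribute $1-\sum_i\alpha_i\rho_i$ to $d^2/s$. Those in $\wT_i$ contribute $\rho_i$ times $\alpha_iw_i^2+(1-\alpha_i)(1-w_i)^2=(w_i-1+\alpha_i)^2+\alpha_i-\alpha_i^2$. Adding these gives the formula.
\end{proof}

For example, take $N=2$, $\rho_1=\rho_2=1$, $\alpha_1=\frac14$, $\alpha_2=\frac34$ and $w_i=1-\alpha_i$. Then $d^2/s=\frac38$, whereas $K_2^2=\frac38+\frac{\sqrt2}{4}$. So the inequality $d\le K_N\sqrt s$ can be strict.

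\subsection{Proof of Main Result}\label{sec:proof}

{\bfseries Proof Roadmap.} There are three short steps.
\begin{itemize}
\item \textit{Lemma \ref{lem:cone} -- Cone Constraint}: minimality bounds $\|h_{T^c}\|_1$ in terms of $\|h\|_2$, where $h$ is the error.
\item \textit{Lemma \ref{lem:sample} -- Sampling the Tail}: the hypothesis on $A$ bounds $\|h\|_2$ in terms of $\|h_{T^c}\|_1$. These two bounds give Theorem \ref{thm:main}.
\item \textit{Lemma \ref{lem:levels} -- Matching the Parameters}: expressing $d$ and $D$ in the notation of \cite{NSW} gives Theorem \ref{thm:NSW}.
\end{itemize}

\noindent{\bfseries Proof Notation.} Except where Theorem \ref{thm:NSW} is named, we work under the hypotheses of Theorem \ref{thm:main}. We fix a minimizer $\hat x$ and put $h=\hat x-x$.

\begin{lemma}[Cone Constraint]\label{lem:cone}
We have $\|h_{T^c}\|_1\le d\,\|h\|_2+2D$.
\end{lemma}

\begin{proof}
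By the triangle inequality, $|\hat x_k|-|x_k|$ is at least $-|h_k|$, and also at least $|h_k|-2|x_k|$. We use the first bound on $T$ and the second on $T^c$. Since $x$ is feasible for \eqref{WL1},
\[
0\ \ge\ \sum_{k=1}^n v_k\big(|\hat x_k|-|x_k|\big)\ \ge\ -\sum_{k\in T}v_k|h_k|+\sum_{k\notin T}v_k|h_k|-2D .
\]
Adding $\|h_{T^c}\|_1$ to both sides, rearranging and applying the Cauchy--Schwarz inequality, we get
\[
\|h_{T^c}\|_1\le\sum_{k\in T}v_k|h_k|+\sum_{k\notin T}(1-v_k)|h_k|+2D\le d\,\|h\|_2+2D.\qedhere
\]
\end{proof}

\begin{lemma}[Sampling the Tail]\label{lem:sample}
We have $\lambda\|h\|_2\le\|Ah\|_2+\dfrac{\mu}{\sqrt r}\,\|h_{T^c}\|_1$.
\end{lemma}

\begin{proof}
Let $M=\|h_{T^c}\|_1$. If $M=0$, then $h$ is $s$-sparse and \eqref{hyp} gives the claim. Otherwise, let $Y_1,\dots,Y_r$ be independent random vectors, each equal to $M\operatorname{sgn}(h_k)e_k$ with probability $|h_k|/M$, for $k\notin T$. Then $\E Y_j=h_{T^c}$ and $\|AY_j\|_2\le\mu M$. The vector
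\[
g=h_T+\frac1r\,(Y_1+\dots+Y_r)
\]
has mean $h$ and is always $(s+r)$-sparse. Using in turn Jensen's inequality, \eqref{hyp}, and the additivity of variance for independent vectors, we obtain
\[
\lambda^2\|h\|_2^2\le\lambda^2\,\E\|g\|_2^2\le\E\|Ag\|_2^2
=\|Ah\|_2^2+\frac{\E\|AY_1\|_2^2-\|Ah_{T^c}\|_2^2}{r}
\le\|Ah\|_2^2+\frac{\mu^2M^2}{r}.
\]
The right side is at most $(\|Ah\|_2+\mu M/\sqrt r)^2$.
\end{proof}

\begin{lemma}[Matching the Parameters]\label{lem:levels}
With the sets and weights of Theorem \ref{thm:NSW} and $T=T_0$, we have $D=R$ and $d\le K_N\sqrt s$.
\end{lemma}

\begin{proof}
Since $x-x_s=x_{T_0^c}$, the quantity $R$ is a linear combination of the $|x_k|$ with $k\notin T_0$. The coefficient of $|x_k|$ is $1$ if $k\notin\wT$, and $\sum_{j}w_j-\sum_{j\ne i}w_j=w_i$ if $k\in\wT_i$. In both cases it is $v_k$, so $R=D$.

Next, put $w_{N+1}=0$ and $U_j=\bigcup_{i\ge j}\wT_i$, so that $U_{N+1}=\emptyset$. The numbers $w_{j-1}-w_j$, for $1\le j\le N+1$, are nonnegative and sum to $1$. An index in $\wT_i$ lies outside $U_j$ exactly when $j>i$, and an index in $\wT^c$ lies outside every $U_j$. By telescoping, $v=\sum_{j=1}^{N+1}(w_{j-1}-w_j)\one_{U_j^c}$. The triangle inequality now gives
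\[
d\le\sum_{j=1}^{N+1}(w_{j-1}-w_j)\,\|\one_{U_j^c}-\one_{T_0^c}\|_2\le K_N\sqrt s,
\]
because $\|\one_{U_j^c}-\one_{T_0^c}\|_2^2=|T_0|+|U_j|-2|U_j\cap T_0|\le s\big(1+\sum_{i=j}^N(\rho_i-2\alpha_i\rho_i)\big)$. The term $j=N+1$ accounts for the summand $w_N$ in \eqref{KN}.
\end{proof}

\noindent{\bfseries Combining the lemmas.} Both $x$ and $\hat x$ are feasible, so $\|Ah\|_2\le2\epsilon$. Lemmas \ref{lem:sample} and \ref{lem:cone} give
\[
\lambda\|h\|_2\le2\epsilon+\frac{\mu}{\sqrt r}\big(d\,\|h\|_2+2D\big).
\]
Solving for $\|h\|_2$ proves Theorem \ref{thm:main}.

For Theorem \ref{thm:NSW}, take $T=T_0$, $r=as$, $\lambda=\sqrt{1-\delta_{(a+1)s}}$ and $\mu=\sqrt{1+\delta_{as}}$. Then \eqref{hyp} holds by the definition of the restricted isometry constants. By Lemma \ref{lem:levels} and Remark \ref{rem:constants}, $D=R$ and $\lambda-\mu d/\sqrt r\ge\Delta>0$. Hence \eqref{mainbound} yields
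\[
\|\hat x-x\|_2\le\frac{2}{\Delta}\,\epsilon+\frac{2\sqrt{1+\delta_{as}}}{\sqrt a\,\Delta}\,s^{-1/2}R .
\]
These two constants are at most $C_0'$ and $C_1'$ in \eqref{constants}, and $R=D\ge0$, so \eqref{NSWbound} follows. \qed

\section{Discussion}\label{sec:discussion}

We have derived the recovery guarantee of \cite{NSW} from two inequalities, one about the weights and one about the matrix. The number of distinct weights appears in neither. The proof also explains the form of $K_N$: a weight vector is an average of zero--one weight vectors, and $K_N\sqrt s$ is the bound on its distance from $\one_{T_0^c}$ that the triangle inequality then supplies. We have not tried to optimize the admissible restricted isometry constants, and we do not claim that Theorem \ref{thm:main} contains conditions of the type obtained in \cite{CZ,CG}. Likewise, the choice $w_i=1-\alpha_i$ optimizes our sufficient condition, and need not minimize the actual reconstruction error.

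\end{document}
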